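# Minimax Optimality of Local Sinkhorn Training for Smooth Nondegenerate Random Fields, and a Lower Bound for the Unregularized Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a random field $y=f(x,\omega)\in\mathbb R^d$ is reconstructed from $N$ observations by minimizing the local Sinkhorn loss of Xia and Shen. The input $x\in[0,1]^n$ has a density bounded above and below, and $\omega$ is uniform on a closed connected manifold of dimension $k\ge3$. The truth and the candidate models have $\beta\ge2$ bounded derivatives and are uniformly nondegenerate embeddings in $\omega$. If the model class contains the truth, then for an explicit neighborhood radius and regularization every minimizer has expected averaged squared $W_2$ error $O(N^{-2\beta/(2\beta+n+k-2)})$. This is the minimax rate, with no logarithmic loss. The constant depends neither on $d$ nor on the size of the model class. In contrast, let $k\ge5$ and $\beta>2n/k$. With high probability, every such model whose unregularized local loss cannot be lowered by slightly shrinking its output has error at least $cN^{-4/k}$, whatever the radius. Thus, for $k\ge5$ and large $\beta$, entropic regularization improves the accuracy of the trained model by a power of $N$.

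**Highlights**

- For smooth nondegenerate fields and models, the entropic and neighborhood biases cancel up to the order of the smoothness.
- In this setting, local Sinkhorn training attains the minimax $W_2$ rate, with constants independent of the output dimension.
- For latent dimension $k\ge5$ and sufficiently smooth models with a free output gain, local $W_2$ training cannot beat $N^{-4/k}$.

## 1. Introduction

Reconstructing a random field from scattered observations means learning the law of the response at every input, although each input is typically observed once. The local squared $W_2$ method [2] pools the observations in a ball of radius $\delta$ around each input and compares them with model outputs generated at the same inputs. Xia and Shen [1] replaced $W_2^2$ in this comparison by the Sinkhorn divergence $S_\varepsilon$ [3, 4]. They observed more accurate reconstructions, and suggested that the regularization partly relieves the curse of dimensionality.

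Their error bounds leave this suggestion open. The bounds concern the value of the loss at a fixed model, rather than the trained model. Both contain biases of order $\delta$ and $\varepsilon\log(1/\varepsilon)$. The first is never better than the corresponding bound for $\varepsilon=0$. The second contains a factor $e^{C/\varepsilon}$ and so gives only a logarithmic rate.

Much is known about estimating the value of entropic transport costs [5, 6, 8], including the rate $1/m$ for the divergence between two $m$-samples from one law at fixed $\varepsilon$ [7]. Luise *et al.* [9] studied generators trained with $S_\varepsilon$, with the error also measured by $S_\varepsilon$. Passing to $W_2^2$ through a general comparison such as [10, Theorem 6.4] costs an additive term of order $\varepsilon d$, which erases the benefit of smoothness.

Optimal Wasserstein rates for smooth laws are known for other estimators. Without inputs, they were obtained by Niles-Weed and Berthet [11] and, on unknown manifolds, by Divol [12]. Stéphanovitch *et al.* [13] attained them in $W_1$, up to logarithms, using GANs with specially constructed discriminators. Our class of fields is a conditional version of their manifold model. For conditional laws on input-dependent manifolds, Tang and Yang [14] found the minimax rates up to logarithms in Hölder integral probability metrics, which include $W_1$ but not $W_2$; see also [15]. Unlike us, they allow different smoothness in the input and the response. Park *et al.* [16] obtained exact conditional $W_p$ rates, which for $p>1$ assume densities bounded below on a known cube, with input smoothness at most one.

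Our contributions, under Assumption 2.1 below, are the following.

- We bound the error of the trained model by $C(\varepsilon^\beta+\varepsilon^{1-k/2}/M)$, where $M$ is the number of samples per neighborhood, provided $\delta\le\sqrt\varepsilon$ and $M\varepsilon^{k/2}$ is at least logarithmically large.
- We deduce that the loss of [1] attains the minimax rate. We are not aware of an earlier estimator shown to attain the $W_2$ minimax rate for conditional laws of arbitrary integer smoothness on unknown input-dependent manifolds.
- For $k\ge5$, $\beta>2n/k$ and models with a free output gain, we show that zero or insufficient regularization forces an error of order at least $N^{-4/k}$. Sample Wasserstein losses are known to be biased [17, 18]. Our bound quantifies the effect for every true field in the class and every radius.

Section 2 states the results for the local Sinkhorn loss, Section 3 compares it with the local squared $W_2$ loss, and Section 4 concludes. The proofs are in the appendices. Table 1 lists the main notation.

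**Table 1.** Main notation.

| Notation | Description |
|---|---|
| $n,\ k,\ d$ | Input, latent and output dimensions |
| $N,\ m$ | Number of observations, local mini-batch size |
| $\delta,\ \varepsilon$ | Neighborhood radius, regularization parameter |
| $\nu,\ \lambda$ | Laws of the input and of the latent variable |
| $\mu_x^g$ | Law of the field $g$ at the input $x$ |
| $\mathcal F$ | Class of smooth nondegenerate fields |
| $\mathcal L_{\varepsilon,\delta},\ \overline{\mathcal W}_2$ | Local training loss, averaged squared $W_2$ error |

## 2. Reconstruction error of the local Sinkhorn divergence method

Let $\mathcal D=[0,1]^n$ with $n\ge1$. We observe $N\ge2$ independent pairs $(x_j,y_j)$, where $x_j\sim\nu$ and $y_j\sim\mu^{f^\star}_{x_j}$ for an unknown field $f^\star$. As in [1], the error of a model $g$ is
$$\overline{\mathcal W}_2(f^\star,g)=\int_{\mathcal D}W_2^2(\mu_x^{f^\star},\mu_x^g)\,\nu(dx).$$
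For probability measures $\alpha,\alpha'$ on $\mathbb R^d$, let
$$W_\varepsilon^2(\alpha,\alpha')=\min_\Gamma\Big\{\int|y-y'|^2d\Gamma+\varepsilon\,\mathrm{KL}(\Gamma\,\|\,\alpha\otimes\alpha')\Big\},$$
the minimum being over couplings, and
$$S_\varepsilon(\alpha,\alpha')=W_\varepsilon^2(\alpha,\alpha')-\tfrac12W_\varepsilon^2(\alpha,\alpha)-\tfrac12W_\varepsilon^2(\alpha',\alpha').$$
In particular $S_0=W_2^2$.

Fix $m\in\mathbb N\cup\{\infty\}$. Let $B_i=\{j:|x_j-x_i|<\delta\}$, and let $\mathcal B_i$ be a uniformly random subset of $B_i$ of size $m_i=\min(m,|B_i|)$. Draw $\hat y_j\sim\mu^g_{x_j}$ independently. The local Sinkhorn loss is
$$\mathcal L_{\varepsilon,\delta}(g)=\frac1N\sum_{i=1}^N\mathcal L_i(g),\qquad \mathcal L_i(g)=\mathbb E'\,S_\varepsilon\Big(\frac1{m_i}\sum_{j\in\mathcal B_i}\delta_{y_j},\ \frac1{m_i}\sum_{j\in\mathcal B_i}\delta_{\hat y_j}\Big).\tag{2.1}$$
Here $\mathbb E'$ averages over $\mathcal B_i$ and the $\hat y_j$, with the data fixed. This is the loss of [1], averaged over the quantities that its training algorithm resamples at each step.

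**Assumption 2.1.** Fix an integer $\beta\ge2$ and a number $L\ge1$.

1. The input law $\nu$ has a density with values in $[1/L,L]$.
2. The latent space $\Omega\subset\mathbb R^{d_0}$ is a compact connected smooth submanifold without boundary, of dimension $k\ge3$. The latent law $\lambda$ is its normalized volume.
3. The class $\mathcal F=\mathcal F(L)$ consists of the maps $f:\mathcal D\times\Omega\to\mathbb R^d$ with
$$\|f\|_{\mathcal C^\beta}\le L,\qquad |f(x,\omega)-f(x,\omega')|\ge|\omega-\omega'|/L\quad\text{for all }x,\omega,\omega'.$$

The $\mathcal C^\beta$ norm bounds the derivatives of orders $0,\dots,\beta-1$ and their Lipschitz constants. It is computed in a fixed finite atlas, with the Euclidean norm on values. Each $\mu^f_x$ is thus carried by an unknown $k$-dimensional manifold that moves with $x$.

**All constants below depend only on $n,\Omega,\beta,L$. In particular they do not depend on $d$.**

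To allow noisy data and nonsmooth architectures, we call a field $g$, with any latent space, *$\sigma$-close* to $f\in\mathcal F$ if each $\mu_x^g$ is the law of $f(x,\omega)+w$, where $\omega\sim\lambda$ and $|w|\le\sigma$. The random vector $w$ may depend on $x$ and $\omega$ in any way. Estimators are assumed measurable.

**Theorem 2.1 (Error bound for the trained model).** Under Assumption 2.1 there are constants $\varepsilon_0\in(0,1)$, $C_0$ and $C$ with the following property. Put $M=\min(m,N\delta^n)$, and assume
$$0<\varepsilon\le\varepsilon_0,\qquad 0<\delta\le\sqrt\varepsilon,\qquad 0\le\sigma\le\sqrt\varepsilon,\qquad M\varepsilon^{k/2}\ge C_0\log(1/\delta).$$
Let $f^\star$ and a deterministic model $g^\star$ be $\sigma$-close to the same $f\in\mathcal F$. Let $\hat g$ be a trained model that is $\sigma$-close to some, possibly data-dependent, member of $\mathcal F$. If $\mathcal L_{\varepsilon,\delta}(\hat g)\le\mathcal L_{\varepsilon,\delta}(g^\star)+\eta$ for a number $\eta\ge0$, then
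$$\mathbb E\,\overline{\mathcal W}_2(f^\star,\hat g)\le C\Big(\varepsilon^\beta+\frac{\varepsilon^{1-k/2}}{M}+\sigma^2+\eta\Big).\tag{2.2}$$

The proof is given in Appendices A and B. The biases $\delta$ and $\varepsilon\log(1/\varepsilon)$ are absent from (2.2) because the data and the model are pooled and blurred in the same way. The loss can therefore overlook only a part of their *difference* that oscillates at scales of order $\sqrt\varepsilon$ or smaller. Smoothness limits the squared size of that part to $O(\varepsilon^\beta)$.

**Theorem 2.2 (Minimax optimality).** Let Assumption 2.1 hold.

(a) Let $f^\star\in\mathcal G\subset\mathcal F$, $\delta=\sqrt\varepsilon=N^{-1/(2\beta+n+k-2)}$ and $m\ge N\delta^n$. Every minimizer $\hat g$ of $\mathcal L_{\varepsilon,\delta}$ over $\mathcal G$ satisfies
$$\mathbb E\,\overline{\mathcal W}_2(f^\star,\hat g)\le C\,N^{-\frac{2\beta}{2\beta+n+k-2}}.$$

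(b) If $d\ge d_0$ and $L\ge L_0(n,\Omega,\beta)$, then every estimator $\hat g$ of the conditional laws satisfies
$$\sup_{f^\star\in\mathcal F}\mathbb E\,\overline{\mathcal W}_2(f^\star,\hat g)\ge c\,N^{-\frac{2\beta}{2\beta+n+k-2}}.$$

The proof is in Appendix C. Part (b) is a standard testing argument, and its rate is the square of the density-estimation term in the $W_1$ rate of [14].

Xia and Shen also ask how to select $\delta$ and $\varepsilon$. Theorem 2.2 gives the rule $\varepsilon=\delta^2$. At the price of a logarithm, the remaining choice can be avoided.

**Corollary 2.3 (A loss with no scale to select).** Under Assumption 2.1, take $m=\infty$ and
$$\mathcal L^{\rm ms}=\sum_h h^{n+k-2}\mathcal L_{h^2,h},$$
summed over the dyadic $h$ with $(N^{-1}\log^2N)^{1/(n+k)}\le h\le1/\log N$. This loss does not involve $\beta$ or $L$. If $f^\star\in\mathcal G\subset\mathcal F$, every minimizer $\hat g$ of $\mathcal L^{\rm ms}$ over $\mathcal G$ satisfies
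$$\mathbb E\,\overline{\mathcal W}_2(f^\star,\hat g)\le C\,(N^{-1}\log N)^{\frac{2\beta}{2\beta+n+k-2}}.$$

## 3. Comparison with the local squared $W_2$ loss

The quantity $M\varepsilon^{k/2}$ in Theorem 2.1 is, up to constants, the number of local samples within distance $\sqrt\varepsilon$ of a given one. We now consider what happens when this number is small, including the case $\varepsilon=0$.

Say that $g$ is *not improved by shrinking* if $\mathcal L_{\varepsilon,\delta}(bg)\ge\mathcal L_{\varepsilon,\delta}(g)$ for all $b<1$ close enough to $1$. Every local minimizer over a class with a freely adjustable output gain has this property.

**Theorem 3.1 (Lower bound for zero or insufficient regularization).** Let Assumption 2.1 hold with $k\ge5$ and $\beta>2n/k$, and let $f^\star\in\mathcal F$. There are constants $c,c_1,N_0>0$ such that, for $N\ge N_0$, the following holds with probability at least $1-1/N$. For all $\delta>0$, all $m$, and all $\varepsilon\ge0$ with $\bar m\varepsilon^{k/2}\le c_1$, where $\bar m=\max_im_i$, every $g\in\mathcal F$ that is not improved by shrinking satisfies
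$$\overline{\mathcal W}_2(f^\star,g)\ge c\,\bar m^{-4/k}\ge c\,N^{-4/k}.$$

The proof, in Appendix D, shows that such a model underestimates the second moment of the field by at least a multiple of the cost of matching two samples. The next example shows that Theorems 2.2 and 3.1 can apply to the same model class.

**Example 1.** Let $f^\star\in\mathcal F(L')$, and put $\|g\|^2=\iint|g|^2\,d\lambda\,dx$. By nondegeneracy there is $c'>0$ with $2c'\le\|g\|\le L'$ on $\mathcal F(L')$. Take
$$\mathcal G=\{bg:\ g\in\mathcal F(L'),\ b>0,\ c'\le\|bg\|\le L'\}.$$
This class contains $f^\star$ and lies in $\mathcal F(L)$ for some $L$. It is compact in the uniform norm, so minimizers exist. A minimizer $g$ with $\|g\|=c'$ has error at least $(\|f^\star\|-c')^2/L\ge c'^2/L$. Any other minimizer is not improved by shrinking.

Suppose now that $\beta(k-4)>2(n+k-2)$. Then Theorem 3.1 applies, and $2\beta/(2\beta+n+k-2)>4/k$. So Sinkhorn training over $\mathcal G$ beats $W_2$ training over $\mathcal G$ by a power of $N$, even if the radius for the latter is chosen from the data. For $n=2$ and $k=20$, $W_2$ training has error at least $cN^{-1/5}$ with high probability, for every $\beta$. Sinkhorn training achieves $N^{-1/2}$ when $\beta=10$ and $N^{-4/5}$ when $\beta=40$.

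## 4. Summary and conclusion

For smooth nondegenerate fields and models, minimizing the local Sinkhorn loss attains the minimax rate in averaged squared $W_2$ distance. The exponent tends to $1$ as the smoothness grows. With a free output gain and $k\ge5$, the exponent for the unregularized loss stays at or below $4/k$. This gives a precise sense in which regularization relieves the curse of dimensionality, as proposed in [1].

Our assumptions are stronger than the Lipschitz assumptions of [1]. In particular, the trained model must itself be close to a smooth embedding. We do not show that gradient descent on an unconstrained network produces such a model, or that it reaches a small loss. Latent spaces with boundary, Gaussian latent variables and degenerate generators are not covered.

## Appendix A. Proof of Theorem 2.1: a small loss forces a small error

Write $h=\sqrt\varepsilon$ and $\kappa(y,y')=e^{-|y-y'|^2/\varepsilon}$. With $z\sim\mathcal N(0,\frac\varepsilon2I_d)$, set
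$$PF(y)=\mathbb EF(y+z),\qquad\Lambda_F=\log Pe^F-PF.$$
Norms on $\Omega$ refer to $\lambda$, and $\Delta$ is the Laplace–Beltrami operator. For $u$ of mean zero, $\|u\|_{-1}=\|\nabla(-\Delta)^{-1}u\|_2$ is the $H^{-1}$ norm. Euclidean and geodesic distances on $\Omega$ are comparable, and balls of radius $s\le1$ have measure comparable to $s^k$. We use the following known facts.

**(F1)** [4]. Let $\alpha,\alpha'$ have compact support. Then $S_\varepsilon(\alpha,\alpha')\ge0$, and for continuous $a_1,a_2>0$,
$$\varepsilon^{-1}W_\varepsilon^2(\alpha,\alpha')\ge\int\log a_1\,d\alpha+\int\log a_2\,d\alpha'+1-\iint a_1(y)a_2(y')\kappa(y,y')\,d\alpha\,d\alpha'.$$
There is a smooth $a>0$, the *scaling* of $\alpha$, with $a(y)\int\kappa(y,y')a(y')\,d\alpha(y')=1$ for all $y\in\mathbb R^d$. The optimal self-coupling has density $a(y)a(y')\kappa(y,y')$, and $W_\varepsilon^2(\alpha,\alpha)=2\varepsilon\int\log a\,d\alpha$.

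**(F2)** (Maurey–Pisier inequality [20]). If $F$ is locally Lipschitz with at most linear growth, then $\Lambda_F(y)\le\log\mathbb E\exp(\varepsilon|\nabla F(y+z)|^2)$.

**(F3)** [21]. Let $\varphi$ be a Lipschitz map from $\Omega$ to a Euclidean space. A constant multiple $\varphi^*$ of the maximal function of $|\nabla\varphi|$ satisfies $\|\varphi^*\|_2\le C\|\nabla\varphi\|_2$ and
$$|\varphi(\omega)-\varphi(\omega')|\le|\omega-\omega'|\,(\varphi^*(\omega)+\varphi^*(\omega')).$$

**(F4)** [22]. For probability densities $p,\tilde p\ge c$ on $\Omega$, we have $W_2(p\lambda,\tilde p\lambda)\le C\|p-\tilde p\|_{-1}$.

**(F5)** [23]. The gradient of the Green function of $\Omega$ is bounded by $C|\omega-\omega'|^{1-k}$. For Lipschitz $u$ of mean zero, $\|(-\Delta)^{-1}u\|_{\mathcal C^2}\le C\|u\|_{\mathcal C^1}$.

Call the inputs *regular* if every axis-parallel cube in $\mathcal D$ of side $s\ge\delta/(2\sqrt n)$ contains at least $2^{-n-1}Ns^n/L$ of them. Chernoff's bound on a grid of mesh $1/\lceil8\sqrt n/\delta\rceil$ gives
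$$\mathbb P(\text{the inputs are not regular})\le C\delta^{-n}e^{-cN\delta^n}.\tag{A.1}$$
This appendix proves the following deterministic statement.

**Proposition A.1.** Let $\delta\le h$, let $h$ be smaller than a constant, and let the inputs be regular. Let $f,g\in\mathcal F$, and let $\hat g$ be $\sigma$-close to $g$. Then, whatever the responses $y_j$,
$$\overline{\mathcal W}_2(f,g)\le C\big(\mathcal L_{\varepsilon,\delta}(f)+\mathcal L_{\varepsilon,\delta}(\hat g)+\sigma^2+h^{2\beta}\big).$$

We need two lemmas. The first inserts a test function into the Cauchy–Schwarz argument behind the positivity of $S_\varepsilon$ [4].

**Lemma A.2.** For finitely supported $\alpha,\alpha'$ and continuous $F$ of at most linear growth,
$$\int PF\,d\alpha-\int\log Pe^F\,d\alpha'\le2S_\varepsilon(\alpha,\alpha')/\varepsilon.$$

*Proof.* Let $\gamma$ be the density of $z$, and put $\varphi_y(\xi)=\gamma(\xi-2y)^{1/2}$. The parallelogram law gives $\varphi_y(\xi)\varphi_{y'}(\xi)=\kappa(y,y')\gamma(\xi-y-y')$. Let $a,a'$ be the scalings of $\alpha,\alpha'$. Put $\chi=e^{F/2}$, $a_1=aP\chi$, $a_2=a'/\sqrt{P(\chi^2)}$, and
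$$H_1(\xi)=\int\varphi_y(\xi)a(y)\,d\alpha(y),\qquad H_2(\xi)=\int\varphi_y(\xi)\chi(\xi-y)a_2(y)\,d\alpha'(y).$$
Then $\int H_1^2\,d\xi=1$, and by Cauchy–Schwarz in $z$,
$$\int H_2^2\,d\xi=\iint\kappa(y,y')\,\mathbb E[\chi(y+z)\chi(y'+z)]\,a_2(y)a_2(y')\,d\alpha'd\alpha'\le1.$$
Hence $\iint a_1(y)a_2(y')\kappa\,d\alpha\,d\alpha'=\int H_1H_2\,d\xi\le1$. Now (F1) gives
$$S_\varepsilon(\alpha,\alpha')/\varepsilon\ge\int\log P\chi\,d\alpha-\tfrac12\int\log P(\chi^2)\,d\alpha'.$$
Finally, $\log P\chi\ge PF/2$ by Jensen's inequality. ∎

Put
$$\bar\mu_i^f=|B_i|^{-1}\sum_{j\in B_i}\mu^f_{x_j},\qquad\ell_i=2\mathcal L_i(f)+4\mathcal L_i(\hat g)+2\sigma^2,$$
and define $\bar\mu_i^g$ likewise. A Gaussian change of variables and Cauchy–Schwarz give the Harnack inequality (cf. [24])
$$\log Pe^{F/2}(y+w)\le\tfrac12\log Pe^F(y)+|w|^2/\varepsilon.$$
Apply Lemma A.2 with $F/2$ to the data batch and the batch generated by $\hat g$. Take $\mathbb E'$, use the last inequality, and multiply by $2$. Then apply the lemma with $-F$ to the data batch and the batch generated by $f$, and take $\mathbb E'$. In the sum of the two inequalities, the integrals against the data cancel:
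$$\int PF\,d(\bar\mu_i^f-\bar\mu_i^g)\le\frac{\ell_i}\varepsilon+\int\Lambda_{-F}\,d\bar\mu_i^f+\int\Lambda_F\,d\bar\mu_i^g.\tag{A.2}$$

The second lemma gives common coordinates for two nearby fields, using a bounded number of output directions.

**Lemma A.3.** There is a constant $r\in(0,1)$ with the following property. For $f,g\in\mathcal F$ and $x_0\in\mathcal D$, there is an orthogonal projection $\Pi$ onto a subspace $E\subset\mathbb R^d$ with $\dim E\le C$ such that, if $W_1(\Pi_\#\mu^f_{x_0},\Pi_\#\mu^g_{x_0})\le r$, there are smooth maps $\pi:E\to\mathbb R^{d_0}$ and $\theta:E\to[0,1]$ satisfying:

1. $\|\pi\|_{\mathcal C^\beta}+\|\theta\|_{\mathcal C^\beta}\le C$. The support of $\theta$ lies in the ball of radius $C$, and $\pi$ maps a neighborhood of it into $\Omega$.
2. Let $|x-x_0|\le r$, let $\zeta\in E$ with $|\zeta|\le r$, and let $H$ be $\Pi f(x,\cdot)+\zeta$ or $\Pi g(x,\cdot)+\zeta$. Then $\theta=1$ near $H(\Omega)$, and $\pi\circ H$ is a $C^1$ diffeomorphism of $\Omega$ with $C$-Lipschitz inverse.

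*Proof.* Let $E$ be spanned by the ranges of the differentials of $f(x_0,\cdot)$ and $g(x_0,\cdot)$ at the points of a net of $\Omega$. These differentials are Lipschitz. So, for a small constant mesh, the components of both maps orthogonal to $E$ are $1/(2L)$-Lipschitz.

Identify $E$ with $\mathbb R^q$, where $q\le C$. The two projected maps form a pair in the set $\mathcal K$ of pairs $(H_1,H_2)$ with $\|H_l\|_{\mathcal C^2}\le L$ and $|H_l(\omega)-H_l(\omega')|\ge|\omega-\omega'|/(2L)$. This set is compact in $C^1$ and consists of pairs of embeddings.

Consider a pair in $\mathcal K$ with $H_{1\#}\lambda=H_{2\#}\lambda$. The two images coincide, so $H_1^{-1}\circ H_2$ is a $C^1$ diffeomorphism. Extend $H_1^{-1}$ to a compactly supported $C^1$ map $\mathbb R^q\to\mathbb R^{d_0}$ and mollify it. Compose the result with a smooth compactly supported map that equals the nearest-point projection near $\Omega$. This gives a smooth $\pi$ that sends a neighborhood of $H_1(\Omega)$ into $\Omega$, with $\pi\circ H_1$ as close to the identity in $C^1$ as we wish. Both $\pi\circ H_l$ are then diffeomorphisms. Choose a cutoff $\theta$ supported in that neighborhood and equal to $1$ near $H_1(\Omega)$. For some $r'>0$, the conclusions in item 2 hold uniformly for all $H$ within $C^1$ distance $2r'$ of $H_1$ or $H_2$.

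The pairs with equal laws form a compact set, so finitely many of the corresponding open $r'$-balls cover it. On the rest of $\mathcal K$, the continuous function $W_1(H_{1\#}\lambda,H_{2\#}\lambda)$ has a positive lower bound. Changing $x$ and $\zeta$ by at most $r$ moves $H$ by at most $Cr$ in $C^1$. Since $q$ takes finitely many values, a small constant $r$ works. ∎

*Proof of Proposition A.1.* Let $A$ be a large constant, to be fixed in Step 6. Until then, $C$ and $c$ do not depend on $A$. Put $t=1/\lfloor1/(Ah)\rfloor$. For $h$ small in terms of $A$, we have $Ah\le t\le2Ah\le r/\sqrt n$.

**Step 1: localization.** Partition $\mathcal D$ into cubes $R$ of side $t$, and each $R$ into $j_0^n$ equal subcubes. In each subcube not touching $\partial R$, choose the input with the smallest $\ell_i$. Let $I_R$ be the set of chosen indices.

By Markov's inequality, a Hilbert-valued polynomial $\mathsf p$ of degree less than $\beta$ satisfies $\sup_R\|\nabla\mathsf p\|\le Ct^{-1}\sup_R\|\mathsf p\|$. So we can fix $j_0=j_0(n,\beta)$ such that
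$$\sup_R\|\mathsf p\|\le2\max_{i\in I_R}\|\mathsf p(x_i)\|.\tag{A.3}$$
Take $A\ge j_0$. Then the neighborhoods of the chosen inputs lie in $R$. By regularity, every subcube contains at least $cNt^n$ inputs, so
$$\ell_R:=\max_{i\in I_R}\ell_i\le\frac C{Nt^n}\sum_{x_i\in R}\ell_i.$$
Since $\nu(R)\le Lt^n$, it suffices to prove, for a suitable $A$, that
$$\sup_{x\in R}W_2^2(\mu_x^f,\mu_x^g)\le C(A\ell_R+t^{2\beta}).\tag{A.4}$$

This is trivial if $3\sqrt{\ell_R}>r/2$. Otherwise pick $i\in I_R$, and take $\Pi$ from Lemma A.3 with $x_0=x_i$. Use (A.2) with $F=s\,\varphi\circ\Pi/\varepsilon$, where $\varphi$ is $1$-Lipschitz. By (F2), $\Lambda_{\pm F}\le s^2/\varepsilon$. Optimize over $s>0$, and use $\mathbb E|\Pi z|\le Ch$ and $\delta\le h$. For small $h$ we obtain
$$W_1(\Pi_\#\mu^f_{x_0},\Pi_\#\mu^g_{x_0})\le3\sqrt{\ell_R}+Ch\le r.$$
Hence Lemma A.3 applies on all of $R$.

**Step 2: coordinates.** For $x\in R$, put $\Phi_x=\pi\circ\Pi f(x,\cdot)$ and $\phi_x=f(x,\cdot)\circ\Phi_x^{-1}$, and let $p_x$ be the density of $(\Phi_x)_\#\lambda$. Define $\tilde\phi_x,\tilde p_x$ in the same way from $g$. Then
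$$\mu_x^f=(\phi_x)_\#(p_x\lambda),\qquad\mu_x^g=(\tilde\phi_x)_\#(\tilde p_x\lambda),\qquad\pi\circ\Pi\phi_x=\pi\circ\Pi\tilde\phi_x=\mathrm{id}.$$
By the inverse function theorem, $\phi,\tilde\phi$ are bounded in $\mathcal C^\beta(R\times\Omega)$. The densities $p,\tilde p$ are bounded in $\mathcal C^{\beta-1}(R\times\Omega)$ and take values in $[c,C]$.

Put $u_x=p_x-\tilde p_x$, $v_x=\phi_x-\tilde\phi_x$ and $e(x)=(u_x,v_x)\in H^{-1}\times L^2$. By (F4),
$$W_2(\mu_x^f,\mu_x^g)\le C\|e(x)\|.\tag{A.5}$$
Each partial derivative $\partial$ in $x$ satisfies the continuity equation
$$\partial p_x=-\operatorname{div}\big(p_x\,(\partial\Phi_x)\circ\Phi_x^{-1}\big),$$
and the vector field here is bounded in $\mathcal C^{\beta-1}(R\times\Omega)$. Therefore $e$ is bounded in $\mathcal C^\beta(R;H^{-1}\times L^2)$.

Let $\mathcal E=\sup_R\|e\|+t^\beta$. The Taylor polynomial of $e$ of degree $\beta-1$ approximates $e$ within $Ct^\beta$, and its gradient approximates $\nabla e$ within $Ct^{\beta-1}$. Thus (A.3) and Markov's inequality give
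$$\mathcal E\le2\max_{i\in I_R}\|e(x_i)\|+Ct^\beta,\qquad\|e(x)-e(x')\|\le C\mathcal E|x-x'|/t.\tag{A.6}$$
Splitting the spectrum of $-\Delta$ at $t^{-2}$ gives
$$\|u_x\|_2+\|\nabla v_x\|_2\le\frac{\|u_x\|_{-1}+\|v_x\|_2}t+Ct^{\beta-1}\big(\|u_x\|_{H^{\beta-1}}+\|v_x\|_{H^\beta}\big)\le\frac{C\mathcal E}t.\tag{A.7}$$

**Step 3: a test function.** Fix $i\in I_R$ and write $x=x_i$. Let $\psi=(-\Delta)^{-1}u_x$. Then $\|\nabla\psi\|_2\le\mathcal E$ and $\int\psi u_x\,d\lambda=\|u_x\|_{-1}^2$, and $\|\psi\|_{\mathcal C^2}\le C$ by (F5). Define
$$\Psi(y)=\theta(\Pi y)\big[\psi(\omega)+\langle v_x(\omega),\,y-\tilde\phi_x(\omega)\rangle\big],\qquad\omega=\pi(\Pi y),$$
with $\Psi(y)=0$ when $\theta(\Pi y)=0$. It has the form
$$\Psi(y)=\Psi_0(\Pi y)+\langle V(\Pi y),y-\Pi y\rangle,\qquad V=\theta\cdot(v_x\circ\pi),$$
where $\Psi_0$ and $V$ are bounded in $\mathcal C^2(E)$. So for $|y|\le L$ and $\zeta\in E$,
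$$|\Psi(y+\zeta)|+|\nabla\Psi(y+\zeta)|\le C,\qquad|\nabla\Psi(y+\zeta)-\nabla\Psi(y)|\le C|\zeta|.\tag{A.8}$$
From now on $\zeta=\Pi z$, which is independent of $z-\zeta$. Since $\Psi$ is affine in the directions orthogonal to $E$, we have $P\Psi(y)=\mathbb E\Psi(y+\zeta)$.

**Step 4: the left side of (A.2).** Fix $x'=x_j$ with $j\in B_i$, and suppose $|\zeta|\le r$. Define the following maps on $\Omega$:
$$T=\pi(\Pi\phi_{x'}+\zeta),\qquad\tilde T=\pi(\Pi\tilde\phi_{x'}+\zeta),$$
$$\rho=\phi_{x'}+\zeta-\tilde\phi_x\circ T,\qquad\tilde\rho=\tilde\phi_{x'}+\zeta-\tilde\phi_x\circ\tilde T.$$
By Lemma A.3, composition with $T$ or $\tilde T$ is bounded on $L^2$. The map $\pi(\cdot+\zeta)-\pi$ is bounded by $C|\zeta|$ and is $C|\zeta|$-Lipschitz. Its values at $\Pi\phi_{x'}$ and $\Pi\tilde\phi_{x'}$ are $T-\mathrm{id}$ and $\tilde T-\mathrm{id}$. Hence, pointwise,
$$\begin{gathered}|T-\mathrm{id}|+|\tilde T-\mathrm{id}|\le C|\zeta|,\qquad|\tilde\rho|\le C(h+|\zeta|),\\ |T-\tilde T|+|\rho-\tilde\rho-v_{x'}|\le C|\zeta|\,|v_{x'}|.\end{gathered}\tag{A.9}$$
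For $\varphi\in\{\psi,v_x\}$, (F3) then gives
$$\begin{gathered}\|\varphi\circ T-\varphi\|_2+\|\varphi\circ\tilde T-\varphi\|_2\le C|\zeta|\,\|\nabla\varphi\|_2,\\ \|\varphi\circ T-\varphi\circ\tilde T\|_1\le C|\zeta|\,\mathcal E\,\|\nabla\varphi\|_2.\end{gathered}\tag{A.10}$$

With the integrals on the right taken against $\lambda$, we have the identity
$$\begin{aligned}\int\Psi(\cdot+\zeta)\,d(\mu^f_{x'}-\mu^g_{x'})={}&\int(\psi\circ\tilde T)u_{x'}+\int\langle v_x\circ T,\rho-\tilde\rho\rangle p_{x'}+\int(\psi\circ T-\psi\circ\tilde T)p_{x'}\\&+\int\langle v_x\circ T-v_x\circ\tilde T,\tilde\rho\rangle p_{x'}+\int\langle v_x\circ\tilde T,\tilde\rho\rangle u_{x'}.\end{aligned}$$
Put $D=\mathcal E^2(h+|\zeta|)/t$, and apply (A.6), (A.7), (A.9) and (A.10).

- The first term is $\|u_x\|_{-1}^2+\int\psi(u_{x'}-u_x)+\int(\psi\circ\tilde T-\psi)u_{x'}=\|u_x\|_{-1}^2+O(D)$.
- In the second term, both $v_x\circ T$ and $\rho-\tilde\rho$ have $L^2$ norm $O(\mathcal E)$ and lie within $O(D/\mathcal E)$ of $v_x$. So it equals $\int|v_x|^2p_{x'}+O(D)$.
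- The remaining terms are bounded in absolute value by $C|\zeta|\mathcal E^2$, $C|\zeta|\mathcal E^2/t$ and $CD$, respectively.

The event $|\zeta|>r$ has probability at most $Ce^{-c/\varepsilon}\le Ch^{2\beta+1}\le C\mathcal E^2h/t$, and there we use (A.8). Averaging over $\zeta$ and $j$ gives
$$\int P\Psi\,d(\bar\mu_i^f-\bar\mu_i^g)\ge c\|e(x_i)\|^2-C\mathcal E^2/A.\tag{A.11}$$

**Step 5: the right side of (A.2).** Let $F=\pm s\Psi/\varepsilon$ with $0<s\le s_0$, where $s_0$ is a small constant, and let $|y|\le L$. We have
$$\nabla\Psi(y+z)=\nabla\Psi(y+\zeta)+Y,\qquad Y=dV(\Pi y+\zeta)^\top(z-\zeta).$$
Given $\zeta$, the vector $Y$ is centered Gaussian. Its second moment is at most $\frac\varepsilon2|dV(\Pi y+\zeta)|^2\le C\varepsilon$, where $|dV|$ is the Hilbert–Schmidt norm.

A centered Gaussian vector $Y'$ with $\mathbb E|Y'|^2\le\frac14$ satisfies $\mathbb Ee^{|Y'|^2}\le e^{2\mathbb E|Y'|^2}$. Thus (F2) yields
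$$\Lambda_F(y)\le\frac{3s^2}\varepsilon|\nabla\Psi(y)|^2+\log\mathbb Ee^X,$$
$$X=\frac{3s^2}\varepsilon|\nabla\Psi(y+\zeta)-\nabla\Psi(y)|^2+3s^2|dV(\Pi y+\zeta)|^2.$$
For small $s_0$, (A.8) gives $X\le1+|\zeta|^2/(2\varepsilon)$. Also $\log\mathbb Ee^X\le\mathbb E[Xe^X]$. Writing $\Theta(y)=|\nabla\Psi(y)|^2+\varepsilon|dV(\Pi y)|^2$, we get
$$\Lambda_F(y)\le\frac{Cs^2}\varepsilon\,\mathbb E\Big[\big(\Theta(y)+\Theta(y+\zeta)\big)e^{|\zeta|^2/(2\varepsilon)}\Big].$$

For $|\zeta|\le r$, the definition of $\Psi$ and (A.9) give
$$\Theta(\phi_{x'}+\zeta)^{1/2}\le C\Big(|\nabla\psi|\circ T+|v_x|\circ T+(|\nabla v_x|\circ T)\,(|v_{x'}|+h+|\zeta|)\Big).$$
The same holds with $\tilde\phi_{x'}$ and $\tilde T$. Use $|\nabla v_x|\le C$ in the product with $|v_{x'}|$, and (A.7) in the product with $h+|\zeta|$. For $\mu\in\{\bar\mu_i^f,\bar\mu_i^g\}$ this gives
$$\int\Theta(y+\zeta)\,d\mu(y)\le C\mathcal E^2(1+|\zeta|^2/\varepsilon),$$
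including at $\zeta=0$.

For $|\zeta|>r$, use $\Theta(y+\zeta)\le C$. The density of $\zeta$ is proportional to $e^{-|\zeta|^2/\varepsilon}$ and $\dim E\le C$, so $\mathbb E[e^{|\zeta|^2/(2\varepsilon)};|\zeta|>r]\le Ce^{-c/\varepsilon}\le C\mathcal E^2$. Altogether,
$$\int\Lambda_F\,d\mu\le Cs^2\mathcal E^2/\varepsilon.\tag{A.12}$$

**Step 6: conclusion.** Take $s=1/A\le s_0$, and insert (A.11) and (A.12) into (A.2). For every $i\in I_R$,
$$\|e(x_i)\|^2\le C(A\ell_R+\mathcal E^2/A).$$
By (A.6), $\mathcal E^2\le C(A\ell_R+\mathcal E^2/A+t^{2\beta})$. Fix $A\ge2C$ and absorb the middle term. With (A.5), this proves (A.4). ∎

## Appendix B. Proof of Theorem 2.1: the loss near the truth

**Proposition B.1.** There is a constant $C_1$ with the following property. Let $h=\sqrt\varepsilon$ be smaller than a constant, let $f\in\mathcal F$, and let $x_1,\dots,x_m\in\mathcal D$ lie in a ball of radius $h$. For $j\le m$ and $l=1,2$, let the pairs $(\omega_j^l,w_j^l)$ be independent, with $\omega_j^l\sim\lambda$ and $|w_j^l|\le\sigma\le h$. Let $\alpha_l$ be the empirical measure of the points $f(x_j,\omega_j^l)+w_j^l$. If $mh^k\ge C_1\log(1/h)$, then
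$$\mathbb E\,S_\varepsilon(\alpha_1,\alpha_2)\le C(\sigma^2+h^{2-k}/m).$$

*Proof.* We evaluate the population self-coupling on the samples and repair its marginals by a flow. Obtaining such a flow from the Poisson equation is an idea from random matching [19].

**Step 1: cells and flows.** Take a maximal $h$-separated set $\{\omega_Q\}$ in $\Omega$, with Voronoi cells $Q$. Then $\lambda(Q)\asymp h^k$. Call two cells neighbors if their centers are within $4h$. Each cell has at most $C$ neighbors.

Take cutoffs equal to $1$ on $Q$ and supported within $h/8$ of $Q$, and normalize them. This gives a partition of unity $\{\vartheta_Q\}$ with $|\nabla\vartheta_Q|\le C/h$ and $\vartheta_Q=1$ on $B(\omega_Q,h/4)$. Let $\iota_Q$ be the uniform probability density on that ball, and solve $-\Delta\Upsilon_Q=\iota_Q-1$. For a pair of cells $\mathsf e=(Q',Q'')$, set
$$G_{\mathsf e}(Q)=\int(\vartheta_{Q''}\nabla\vartheta_{Q'}-\vartheta_{Q'}\nabla\vartheta_{Q''})\cdot\nabla\Upsilon_Q\,d\lambda.$$
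This is antisymmetric in $(Q',Q'')$ and vanishes unless they are neighbors. Integration by parts gives
$$\sum_{Q''}G_{(Q',Q'')}(Q)=\mathbf 1_{Q=Q'}-\int\vartheta_{Q'}\,d\lambda.\tag{B.1}$$
By (F5), $|\nabla\Upsilon_Q(\omega)|\le C(h+|\omega-\omega_Q|)^{1-k}$. Hence $|G_{\mathsf e}(Q)|\le C(1+|\omega_Q-\omega_{Q'}|/h)^{1-k}$. Since $k\ge3$,
$$\sum_QG_{\mathsf e}(Q)^2\le C\sum_{j\ge0}2^{jk}2^{j(2-2k)}\le C.\tag{B.2}$$

**Step 2: the population kernel.** Label the sample points by $\xi=(j,\omega,w)$. Write $y=f(x_j,\omega)$, and say that $\xi\in Q$ if $\omega\in Q$. Let $\lambda_l$ be the empirical measure of the labels of sample $l$, and put $\bar\lambda_l=\mathbb E\lambda_l$. The point $y$ has the same law $\mu$ under $\bar\lambda_1$ and $\bar\lambda_2$.

Let $a$ be the scaling of $\mu$, and put $K(y,y')=a(y)a(y')\kappa(y,y')$. Then $\int K(\cdot,y')\,d\mu(y')=1$ on all of $\mathbb R^d$. For two labels, put $\varrho=|\omega-\omega'|/h$, so that
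$$c\varrho-C\le|y-y'|/h\le C(1+\varrho).$$

We have $\kappa\ge c$ on $Q\times Q$ and $\iint_{Q\times Q}K\,d\bar\lambda_1d\bar\lambda_1\le\lambda(Q)$. Therefore $\int_Qa\,d\bar\lambda_1\le Ch^{k/2}$. Summing over cells in the identity $1/a=\int\kappa(\cdot,y')a(y')\,d\mu(y')$ gives, within distance $h$ of $\operatorname{supp}\mu$,
$$1/a+h|\nabla(1/a)|\le Ch^{k/2}.$$
Inserting $a\ge ch^{-k/2}$ into the same identity and keeping one cell gives $1/a\ge ch^{k/2}$ there. Consequently, at $(y+w,y'+w')$ with $|w|,|w'|\le h$,
$$\begin{gathered}K+h^2\|\nabla_y\nabla_{y'}K\|_{\rm op}\le Ch^{-k}e^{-c\varrho^2},\qquad|\nabla\log K|\le C(1+\varrho)/h,\\ K\ge ch^{-k}\quad\text{if }\varrho\le6.\end{gathered}\tag{B.3}$$

Define
$$K_0(\xi,\xi')=K(y,y'),\qquad K_1(\xi,\xi')=K(y+w,y'+w'),\qquad\tau=\log(K_1/K_0).$$
Then $|\tau|\le C(1+\varrho)\sigma/h$. The mixed difference $K_1-K(y+w,y')-K(y,y'+w')+K_0$ is $O(\sigma^2h^{-k-2}e^{-c\varrho^2})$. Each of the last three kernels in it integrates to $1$ against $\bar\lambda_l\otimes\bar\lambda_{l'}$. So, for $l,l'\in\{1,2\}$,
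$$\Big|\iint K_1\,d\bar\lambda_l\,d\bar\lambda_{l'}-1\Big|\le C\sigma^2/h^2.\tag{B.4}$$

**Step 3: repairing the marginals.** Put
$$r_1=1-\int K_0(\cdot,\xi')\,d\lambda_2(\xi'),\qquad r_2=1-\int K_0(\xi,\cdot)\,d\lambda_1(\xi),\qquad R_l(Q)=\int_Qr_l\,d\lambda_l,$$
$$J_{\mathsf e}=\sum_QG_{\mathsf e}(Q)\big(R_1(Q)-R_2(Q)\big).$$
Since $\sum_QR_1(Q)=\sum_QR_2(Q)$, (B.1) gives $\sum_{Q'}J_{(Q,Q')}=R_1(Q)-R_2(Q)$.

For a small constant $c_0$, let $\mathcal A$ be the event on which:

- $\frac12\le\lambda_l(Q)/\lambda(Q)\le2$ for all $l$ and $Q$;
- $|r_l|\le c_0$ on $\operatorname{supp}\lambda_l$, for $l=1,2$;
- $|J_{\mathsf e}|\le c_0h^k$ for all $\mathsf e$.

On $\mathcal A$, define for $\xi\in Q$ and $\xi'\in Q'$
$$U(\xi,\xi')=\mathbf 1_{Q=Q'}\Big[\frac{r_1(\xi)}{\lambda_2(Q)}+\frac{r_2(\xi')}{\lambda_1(Q)}-\frac{R_1(Q)+R_2(Q)}{2\lambda_1(Q)\lambda_2(Q)}\Big]+\frac{J_{(Q,Q')}}{2\lambda_1(Q)\lambda_2(Q')}.$$
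Direct summation, using the antisymmetry of $J$, gives $\int U\,d\lambda_2=r_1$ and $\int U\,d\lambda_1=r_2$. Moreover, $U$ vanishes unless $\varrho\le6$, and $|U|\le Cc_0h^{-k}$ at the sample points. By (B.3), $|U|\le K_0$ there if $c_0$ is small. Thus $\Gamma=(K_0+U)\,\lambda_1\otimes\lambda_2$ is a coupling of $\lambda_1$ and $\lambda_2$, and
$$\mathcal U:=\iint\frac{U^2}{K_0}\,d\lambda_1d\lambda_2\le C\Big(\sum_l\int r_l^2\,d\lambda_l+h^{-k}\sum_{\mathsf e}J_{\mathsf e}^2\Big).$$

**Step 4: the size of the repair.** By Chernoff's bound, the first condition in $\mathcal A$ fails with probability at most $Ch^{-k}e^{-cmh^k}$. Condition on a first sample that satisfies it. Then
$$r_1(\xi)=\int K_0(\xi,\cdot)\,d(\bar\lambda_2-\lambda_2),\qquad\sum_QG_{\mathsf e}(Q)R_1(Q)=\int\varphi_{\mathsf e}\,d(\bar\lambda_2-\lambda_2),$$
where $\varphi_{\mathsf e}=\sum_QG_{\mathsf e}(Q)\int_QK_0(\xi,\cdot)\,d\lambda_1(\xi)$. Both expressions are averages of $m$ independent centered variables.

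The supremum and the second moment of $K_0(\xi,\cdot)$ are at most $Ch^{-k}$. Also
$$|\varphi_{\mathsf e}(\xi')|\le C\sum_Q|G_{\mathsf e}(Q)|\,e^{-c|\omega'-\omega_Q|^2/h^2}.$$
So (B.2) and Cauchy–Schwarz give $|\varphi_{\mathsf e}|\le C$ and $\int\varphi_{\mathsf e}^2\,d\bar\lambda_2\le Ch^k$. The two averages therefore have variances at most $Ch^{-k}/m$ and $Ch^k/m$. By Bernstein's inequality, their absolute values exceed $c_0$ and $c_0h^k/2$, respectively, with probability at most $2e^{-cmh^k}$.

The same holds with the samples exchanged. There are at most $Ch^{-k}\le Cm$ neighboring pairs. Hence, for $C_1$ large,
$$\mathbb E[\mathcal U\mathbf 1_{\mathcal A}]\le Ch^{-k}/m,\qquad\mathbb P(\mathcal A^c)\le Cme^{-cmh^k}\le C/m.\tag{B.5}$$
The last step uses $m^2e^{-cmh^k}\le Ch^{-2k}e^{-cmh^k/2}$.

**Step 5: the divergence.** On $\mathcal A$, push $\Gamma$ forward to a coupling of $\alpha_1$ and $\alpha_2$. This does not increase relative entropy, so
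$$\varepsilon^{-1}W_\varepsilon^2(\alpha_1,\alpha_2)\le\int\log a\,d(\alpha_1+\alpha_2)+\int\big[\log(1+U/K_0)-\tau\big]\,d\Gamma.$$
By (F1) with $a_1=a_2=a$,
$$\varepsilon^{-1}W_\varepsilon^2(\alpha_l,\alpha_l)\ge2\int\log a\,d\alpha_l+1-\iint K_1\,d\lambda_ld\lambda_l.$$
The terms in $\log a$ cancel in $S_\varepsilon$. Use $\log(1+s)\le s$, the bound $|\tau U|\le K_0\tau^2+U^2/K_0$, and $\iint(K_0+U)\,d\lambda_1d\lambda_2=1$. On $\mathcal A$ we obtain $S_\varepsilon(\alpha_1,\alpha_2)\le\varepsilon(Z+2\mathcal U)$, where
$$Z=1+\iint K_0(\tau^2-\tau-1)\,d\lambda_1d\lambda_2+\frac12\sum_l\Big(\iint K_1\,d\lambda_ld\lambda_l-1\Big).$$

The first two terms of $Z$ have total expectation
$$\iint K_0(\tau^2+e^\tau-1-\tau)\,d\bar\lambda_1d\bar\lambda_2+1-\iint K_1\,d\bar\lambda_1d\bar\lambda_2\le C\sigma^2/h^2,$$
by (B.3), (B.4) and the bound on $\tau$. Separating the diagonal gives
$$\mathbb E\iint K_1\,d\lambda_ld\lambda_l\le\iint K_1\,d\bar\lambda_ld\bar\lambda_l+Ch^{-k}/m.$$
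Thus $\mathbb EZ\le C(\sigma^2/h^2+h^{-k}/m)$. Finally, $|Z|\le Ch^{-k}$ and $S_\varepsilon(\alpha_1,\alpha_2)\le C$ always hold. Therefore
$$\mathbb E\,S_\varepsilon(\alpha_1,\alpha_2)\le h^2\,\mathbb EZ+2h^2\,\mathbb E[\mathcal U\mathbf 1_{\mathcal A}]+Ch^{2-k}\,\mathbb P(\mathcal A^c),$$
and (B.5) completes the proof. ∎

*Proof of Theorem 2.1.* Let $\hat g$ be $\sigma$-close to $g\in\mathcal F$. The triangle inequality gives $\overline{\mathcal W}_2(f^\star,\hat g)\le3\overline{\mathcal W}_2(f,g)+6\sigma^2$. For regular inputs, Proposition A.1 then yields
$$\overline{\mathcal W}_2(f^\star,\hat g)\le C\big(\mathcal L_{\varepsilon,\delta}(f)+\mathcal L_{\varepsilon,\delta}(g^\star)+\eta+\sigma^2+\varepsilon^\beta\big).$$
Regularity also gives $m_i\ge cM$. So, for $C_0$ large, Proposition B.1 applies conditionally on the inputs and on $\mathcal B_i$. It bounds the conditional expectations of both losses by $C(\sigma^2+\varepsilon^{1-k/2}/M)$.

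For irregular inputs, the error is at most $C$. Since $N\delta^n\ge C_0\log(1/\delta)$, (A.1) bounds their probability by $C\delta^{2\beta}\le C\varepsilon^\beta$ when $C_0$ is large. ∎

## Appendix C. Proofs of Theorem 2.2 and Corollary 2.3

The error is bounded on $\mathcal F$, so in the upper bounds we may assume that $N$ is large.

*Proof of Theorem 2.2(a).* Here $M\varepsilon^{k/2}=\delta^{2-2\beta}$, which exceeds $C_0\log(1/\delta)$ for large $N$. Also $\varepsilon^{1-k/2}/M=\varepsilon^\beta$. Apply Theorem 2.1 with $g^\star=f=f^\star$ and $\sigma=\eta=0$. ∎

*Proof of Theorem 2.2(b).* Use a chart to identify a part of $\Omega$ with $[0,1]^k$. Let $h=1/\lceil N^{1/(2\beta+n+k-2)}\rceil$, and split $\mathcal D\times[0,1]^k$ into $J=h^{-n-k}$ cubes. Let $\varphi_j\ge0$ be rescaled copies of a fixed nonzero smooth bump, supported in the middle thirds of these cubes. For $s\in\{0,1\}^J$, define
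$$f_s(x,\omega)=\omega+c_2h^\beta\sum_js_j\varphi_j(x,\omega)\,e_1$$
in the chart, and $f_s(x,\omega)=\omega$ elsewhere. We view the values in $\Omega\subset\mathbb R^{d_0}\subset\mathbb R^d$.

For small $c_2$, each $f_s(x,\cdot)$ is a diffeomorphism preserving the middle thirds, and $f_s\in\mathcal F$ if $L\ge L_0$. Its conditional densities with respect to $\lambda$ are $1+O(c_2h^{\beta-1})$. The relative entropy of the sample under $f_s$ with respect to the sample under $f_0$ is thus at most $Cc_2^2Nh^{2\beta-2}\le Cc_2^2J$.

Let $\psi_j$ be a $C$-Lipschitz function on $\Omega$, supported in the latent projection of cube $j$, and equal to $\omega_1$ plus a constant on its middle third. For a given $x$, test against $\sum_j(s_j-s_j')\psi_j$, summed over the cubes above $x$. This gives, for almost every $x$,
$$W_1(\mu_x^{f_s},\mu_x^{f_{s'}})\ge c\,c_2h^\beta\sum_j(s_j-s_j')^2\int\varphi_j(x,\cdot)\,d\lambda.$$
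Hence $\overline{\mathcal W}_2(f_s,f_{s'})^{1/2}\ge c\,c_2h^\beta$ whenever $s$ and $s'$ differ in at least $J/8$ places.

The Varshamov–Gilbert lemma provides at least $2^{J/8}$ words that are this far from each other and from $0$. Since $\overline{\mathcal W}_2^{1/2}$ is a metric on families of conditional laws, the multiple-testing bound [25, Theorem 2.5] gives the claim for small $c_2$. ∎

*Proof of Corollary 2.3.* Each scale in the sum satisfies $Nh^{n+k}\ge\log^2N$. By (A.1), the inputs are irregular for $\delta=h$ with probability at most $C/N$. Proposition B.1 therefore gives $\mathbb E\,\mathcal L_{h^2,h}(f^\star)\le Ch^{2-n-k}/N$. Summing over scales, $\mathbb E\,\mathcal L^{\rm ms}(f^\star)\le CN^{-1}\log N$.

For large $N$, one of the scales satisfies $h\asymp(N^{-1}\log N)^{1/(2\beta+n+k-2)}$. All terms of $\mathcal L^{\rm ms}$ are nonnegative, and $\mathcal L^{\rm ms}(\hat g)\le\mathcal L^{\rm ms}(f^\star)$. For regular inputs, Proposition A.1 at this scale gives
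$$\overline{\mathcal W}_2(f^\star,\hat g)\le C\big(h^{2\beta}+h^{2-n-k}\mathcal L^{\rm ms}(f^\star)\big).$$
Take expectations; irregular inputs contribute at most $C/N$. ∎

## Appendix D. Proof of Theorem 3.1

Put
$$\mathsf m_g(x)=\int|y|^2\,d\mu_x^g(y),\qquad q_j=\frac1N\sum_{i\in B_j}\frac1{|B_i|}.$$
Since $i\in B_j$ if and only if $j\in B_i$, we have $\sum_jq_j=1$. Cover the ball $B(x_j,\delta)$ by $C$ sets of diameter less than $\delta$. The inputs in any one set are neighbors of each other, so they contribute at most $1$ to the sum defining $Nq_j$. Thus $q_j\le C/N$.

**Step 1: the event.** Given the inputs, the vector $(q_j)$ takes at most $N^2$ values as $\delta$ varies. Partition $\mathcal D$ into cubes of side $t=1/\lfloor(N/\log N)^{1/n}\rfloor$. By Hoeffding's and Chernoff's inequalities and a union bound, the following hold with probability at least $1-1/N$: every cube contains at most $CNt^n$ inputs, and
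$$\Big|\sum_jq_j\big(|y_j|^2-\mathsf m_{f^\star}(x_j)\big)\Big|\le C\sqrt{N^{-1}\log N}\qquad\text{for all }\delta>0.\tag{D.1}$$
We work on this event, which does not involve $g$, $m$ or $\varepsilon$.

**Step 2: the derivative in the gain.** Let $\alpha$ and $\alpha'$ be the data batch and the model batch in (2.1). Let $\Gamma$ and $\Gamma'$ be optimal couplings for $W_\varepsilon^2(\alpha,\alpha')$ and $W_\varepsilon^2(\alpha',\alpha')$. When the model outputs are multiplied by $b$, the derivative of $S_\varepsilon$ at $b=1$ is
$$\int\big(|y-y'|^2+|y'|^2-|y|^2\big)\,d\Gamma-\int|y-y'|^2\,d\Gamma'.$$
For $\varepsilon>0$, this is the envelope theorem for a strictly convex problem on a fixed polytope. For $\varepsilon=0$, it holds because the optimal matchings do not depend on $b>0$. The derivative is bounded near $b=1$, so it commutes with $\mathbb E'$.

If $g$ is not improved by shrinking, the derivative of $\mathcal L_{\varepsilon,\delta}(bg)$ at $b=1$ is nonpositive. This means that
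$$\sum_jq_j\big(|y_j|^2-\mathsf m_g(x_j)\big)\ge\frac1N\sum_i\mathbb E'\Big[\int|y-y'|^2\,d\Gamma-\int|y-y'|^2\,d\Gamma'\Big].\tag{D.2}$$

**Step 3: the two costs.** By nondegeneracy, $\mu_x^g$ gives mass at most $Cs^k$ to any ball of radius $s$. So each $\hat y_j$ is, with probability at least $\frac12$, at distance at least $cm_i^{-1/k}$ from all the data in the batch. The first integral in (D.2) therefore has mean at least $cm_i^{-2/k}$.

The second integral vanishes if $\varepsilon=0$. Otherwise, by (F1),
$$\Gamma'_{jl}=a(\hat y_j)a(\hat y_l)\kappa(\hat y_j,\hat y_l)/m_i^2.$$
From $\Gamma'_{jj}\le1/m_i$ we get $a(\hat y_j)^2\le m_i$, and hence $\Gamma'_{jl}\le\kappa(\hat y_j,\hat y_l)/m_i$. For $j\ne l$, independence and the bound on balls give
$$\mathbb E'\big[|\hat y_j-\hat y_l|^2\kappa(\hat y_j,\hat y_l)\big]\le C\varepsilon^{1+k/2}.$$
The second integral thus has mean at most $Cm_i\varepsilon^{1+k/2}\le Cc_1^{1+2/k}m_i^{-2/k}$. For small $c_1$, the right side of (D.2) is at least $c\,\bar m^{-2/k}$.

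**Step 4: conclusion.** Let $u=\mathsf m_{f^\star}-\mathsf m_g$. It is bounded in $\mathcal C^\beta(\mathcal D)$, and $|u(x)|\le2L\,W_2(\mu_x^{f^\star},\mu_x^g)$. On each cube $R$ of side $t$, Taylor's theorem and the equivalence of norms on polynomials give $\sup_R|u|\le C(t^{-n}\int_R|u|+t^\beta)$. Hence
$$\sum_jq_j|u(x_j)|\le C\big(\overline{\mathcal W}_2(f^\star,g)^{1/2}+t^\beta\big).$$
Combining this with (D.1), (D.2) and Step 3,
$$\overline{\mathcal W}_2(f^\star,g)^{1/2}\ge c\,\bar m^{-2/k}-C(N^{-1}\log N)^{1/2}-C(N^{-1}\log N)^{\beta/n}.$$
Since $k\ge5$ and $\beta/n>2/k$, the last two terms are $o(N^{-2/k})$. As $\bar m\le N$, the theorem follows for $N\ge N_0$. ∎
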